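\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbf R}
\def\Q{\mathbf Q}
\def\Z{\mathbf Z}
\def\F{\mathbf F}
\def\K{\mathcal K}
\def\H{\mathcal H}
\def\bbB{\mathbb B}
\def\ox{\overline x}
\def\oy{\overline y}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\title[The price of inequality constraints]{The price of inequality constraints in a dynamical system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how simple a vector field can be if its dynamics is to solve a mathematical program with $m$ inequality constraints. Arithmetic, or else arbitrary real analytic operations, are free. We count the number $D$ of state variables, and the number $T$ of sign tests and square roots in one evaluation of the field. If convergence from every initial point is required, a continuous field needs $T\ge m$, however large $D$ is. A discontinuous (Filippov) field needs $(D+1)T\ge m$; this is sharp up to a constant over a wide range, and $T=1+\lceil\log_2m\rceil$ is possible. If one only asks that the exponentially stable equilibria represent the local solutions, each at most $\kappa$ times, then $D+T+\log_2\kappa$ is at least $m$ for linear programs, and at least $N-n+m$ for quadratic programs with $N$ unknowns and $n$ equalities. These last bounds are attained for every way of splitting the sum.
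\end{abstract}

\maketitle

\section{Introduction}
Consider the mathematical program
\begin{equation}\label{general}
\hbox{Minimize in }x\in\R^N:\quad f(x)\quad\hbox{subject to}\quad g(x)\le0,\ h(x)=0,
\end{equation}
with $g:\R^N\to\R^m$ and $h:\R^N\to\R^n$. When $m=0$, a single smooth formula in the original variables turns its non-degenerate local solutions into the exponentially stable equilibria of a dynamical system. One can take
$$
x'=-\nabla h(x)^Th(x)-\Pi(x)\nabla f(x)^T,
$$
where $\Pi$ is the orthogonal projection onto $\ker\nabla h$ (\cite{pedregal}; see also \cite{tanabe}). For $m>0$, Pedregal \cite{pedregal} proposed a field that switches according to the sign of $\max_ig_i$ and to the index attaining the maximum. He wanted to do without multipliers and to allow arbitrary initial points, and he asserted that inequalities force the field to be discontinuous.

Taken literally, the assertion is too strong, since Lipschitz fields are built in \cite{karafyllis} and \cite{allibhoy}. Yet these constructions, and more recent ones such as \cite{ferguson}, \cite{hoteit}, \cite{liuhu}, all spend something on the inequalities: comparisons, positive parts, square roots or additional variables. We address the following question.
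\begin{quotation}
What must a vector field pay for each inequality constraint, and what does it gain by being discontinuous?
\end{quotation}

A simple example shows that something has to be paid. Consider the programs
\begin{equation}\label{example}
\hbox{Minimize in }x\in\R^2:\quad x_2^2+\alpha x_1^2+\beta x_1\quad\hbox{subject to}\quad x_1^2-x_2\le\rho.
\end{equation}
For $\alpha=\beta=\rho=0$ the program is convex, and the origin is its strict minimum and its only Karush-Kuhn-Tucker point.

\begin{proposition}
Let $\Psi(x,\alpha,\beta,\rho)$ be a planar field, real analytic on $\R^5$, which vanishes at the solution of \eqref{example} whenever $\alpha>0$. Then the origin is not asymptotically stable for $\Psi(\cdot,0,0,0)$.
\end{proposition}
\begin{proof}
If $\alpha>0$, $\beta=-2\alpha p$ and $\rho>p^2$, the solution is $(p,0)$. By analytic continuation, $\Psi((p,0),\alpha,-2\alpha p,\rho)$ vanishes identically. So $\Psi(\cdot,0,0,0)$ has a line of equilibria through the origin.
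\end{proof}

This argument relies on one degenerate program, and says nothing about fields with auxiliary variables or with switches. To cover those we need a way of counting.

A \emph{formula} is a finite computation tree. It may use real constants, sums, differences and products, and it may branch on tests ``$u>0$'', where $u$ is an input or a number already computed. In addition,
\begin{enumerate}
\item an \emph{algebraic} formula may use $1/u$ and $\sqrt u$ (we put $1/0=0$, and $\sqrt u=0$ for $u<0$);
\item an \emph{analytic} formula may use, instead, arbitrary real analytic functions $\R^k\to\R$.
\end{enumerate}
Every formula below is of one of these two kinds. Tests and square roots are called \emph{switches}. Thus an absolute value, a positive part or a maximum of two numbers costs one switch.

Given a family of programs with data $\theta$, a \emph{solver} is a system
$$
z'=\Psi(z,\theta),\qquad x=\pi(z,\theta),\qquad z\in\R^D,
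$$
in which the field $\Psi$ and the output $\pi$ are returned by a formula with input $(z,\theta)$. We let $T$ be the largest number of switches along a path of the tree. No limit is put on the number of other operations.

Our main result concerns convergence from every initial point. The obstruction is already present in one of the simplest convex programs. Fix an $m\times N$ matrix $B$, with rows $B_i$, such that $B\hat x<0$ for some $\hat x$. Let $\ox(b)$ be the solution of
\begin{equation}\label{projection}
\hbox{Minimize in }x\in\R^N:\quad \tfrac12|x|^2\quad\hbox{subject to}\quad Bx\le b.
\end{equation}
Here $\theta=b$, the state is $z=(x,y)$, and the output is $x$. We call the solver \emph{global} if there is $R>0$ such that, for every $b\in[-1,1]^m$, the field $\Psi(\cdot,b)$ is locally bounded and has a globally asymptotically stable compact set, in the sense of Filippov, contained in $\{|z|\le R,\ x=\ox(b)\}$. No rate of convergence is asked for, and $y$ need not converge.

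\begin{theorem}\label{global}
Consider global solvers for \eqref{projection}.
\begin{enumerate}
\item If $\Psi(\cdot,b)$ is continuous for each $b$, then $T\ge m$, whatever the dimension $D$.
\item In all cases, $(D+1)\,T\ge m$.
\item There is a Lipschitz global solver with $D=N+m$ and $T=m$. For each integer $1\le K\le m$ there is a global solver with
$$
D=N+2K-1,\qquad T\le\lceil m/K\rceil+\lceil\log_2K\rceil.
$$
\end{enumerate}
\end{theorem}

In particular, no polynomial or analytic field, in any dimension, is a global solver. When $N\le K\le m/\log_2m$, the fields in (3) have $(D+1)T\le12m$, so (2) is sharp up to a constant. For $K=m$ they need only $1+\lceil\log_2m\rceil$ switches. This gives a precise and correct form to the assertion in \cite{pedregal}: \emph{a global solver with fewer switches than constraints must be discontinuous, and discontinuity can reduce the number of switches exponentially.}

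Convergence from almost every point is cheaper. Take the polynomial system
$$
x'=-x-\sum_iw_i^2B_i^T,\qquad w_i'=w_i(B_ix-b_i).
$$
If $\oy$ is a multiplier for \eqref{projection}, the derivative of $\frac12|x-\ox|^2+\sum_i(\frac12w_i^2-\oy_i\log|w_i|)$ is at most $-|x-\ox|^2$. Hence $x\to\ox$ whenever no $w_i$ starts at zero. There are no switches here, but there are $m$ new variables. Our second result gives the exact rate of exchange. It deals with the programs
\begin{equation}\label{quadratic}
\hbox{Minimize in }x\in\R^N:\quad\tfrac12x^TQx+c^Tx\quad\hbox{subject to}\quad Bx\le b,\ Ax=a,
\end{equation}
with $m\ge1$ inequalities and $n<N$ equalities, where now all the coefficients are data. We consider three classes, and attach a number $\nu$ to each:
$$
\nu=\begin{cases}
N-n+m,&\hbox{all quadratic programs ($Q$ symmetric)},\\
m,&\hbox{strictly convex programs ($Q$ positive definite)},\\
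m,&\hbox{linear programs ($Q=0$, $m\ge N-n$)}.
\end{cases}
$$

A \emph{sink} is a zero of $\Psi(\cdot,\theta)$ at which no tested number, divisor or radicand vanishes, and at which all the eigenvalues of the Jacobian have negative real part. A solver is \emph{exact, with multiplicity at most $\kappa$}, if for almost every program in the class the outputs of the sinks are precisely the local minima, and each local minimum is the output of at most $\kappa$ sinks. For analytic formulas we also ask that, for these programs, the sinks stay bounded as long as the data, the minimum and its multipliers do.

\begin{theorem}\label{local}
In each of the three classes, an exact solver with multiplicity at most $\kappa$ satisfies
\begin{equation}\label{balance}
D+T+\log_2\kappa\ge\nu.
\end{equation}
Conversely, if $D\ge1$, $T\ge0$ and $k\ge0$ are integers with $D+T+k=\nu$, there is an exact algebraic solver with these values of $D$ and $T$, and with $\kappa=2^k$.

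Inequality \eqref{balance} also holds for iterations $z\mapsto\Psi(z,\theta)$, where a sink is a fixed point with the same non-vanishing conditions and with Jacobian of spectral radius less than one.
\end{theorem}

So each inequality costs one switch, one variable, or one doubling of the attractors. For quadratic programs with $n=0$, a rational field with one sink for each minimum needs $N+m$ variables, exactly as many as there are unknowns and multipliers.

Section 2 contains the algebraic tool behind both lower bounds. In Section 3 we apply it to sinks, which is the simpler situation, and prove Theorem \ref{local}. Section 4 recalls what we need about Filippov solutions and builds the fields of Theorem \ref{global}(3). Section 5 proves the lower bounds for global solvers. Section 6 is about linear programming.

We know of no earlier lower bounds of this kind for dynamical solvers. The closest result is Rabin's theorem \cite{rabin} (see also \cite{montana}) that a decision tree needs $m$ tests to recognize an orthant of $\R^m$. It corresponds to fields $\Psi=\ox(b)-x$, which compute the answer outright. The idea of reading signs from leading monomials, and then counting sign patterns, is used for such trees in \cite{grigoriev}. In real algebra it is the method of fans \cite{andradas}, and related congruences for numbers of real solutions appear in \cite{mccrory}. Section 2 is an adaptation of that method. What has to be added is a way of handling an answer that is never computed, but only approached, with auxiliary variables that may be multivalued functions of the data and equilibria that may be degenerate or lie on discontinuities. In spirit, the results are analogues of McMullen's theorem \cite{mcmullen} on the non-existence of generally convergent root-finding iterations.

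Three questions are left open:
\begin{enumerate}
\item whether the logarithm in Theorem \ref{global}(3) is necessary when $D$ is large;
\item the least $T$ for a global solver with $D=N$, where our bound is $m/(N+1)$ and the field of \cite{pedregal} uses $m$ tests;
\item what replaces \eqref{balance} when exponential stability is relaxed to asymptotic stability.
\end{enumerate}

\section{Changing the signs of the data}
We will study a solver on data $t\in\R^\nu$ with $1\gg t_1\gg\dots\gg t_\nu>0$, expand everything in series, and then change the signs of some terms.

We say \emph{definable} for globally subanalytic. Semialgebraic functions are definable, and so are the restrictions of real analytic functions to compact boxes. Hence so is the restriction to a compact box of any function given by a formula. We use the standard properties of definable sets \cite{vdd}: stability under first-order definitions, definable choice, uniform finiteness, differentiability off a set of lower dimension, and the fact that definable maps do not raise dimension.

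\subsection{A field of germs}
Consider the decreasing sequence of non-empty open sets
$$
U_l=\{t\in\R^\nu:\ 0<t_1<1/l,\quad 0<t_{i+1}<t_i^l\ \hbox{ for } 1\le i<\nu\},\qquad l=1,2,\dots
$$
A property holds \emph{eventually} if it holds on some $U_l$. Germs, limits and boundedness are understood in this sense. Order $\Q^\nu$ by declaring $\gamma\succ0$ when the last non-zero coordinate of $\gamma$ is positive. Then the monomial $t^\gamma$ tends to zero exactly when $\gamma\succ0$.

Let $\K$ be the set of germs of the form
$$
a=t^{\gamma_0}\varphi(t^{\gamma_1},\dots,t^{\gamma_r}),\qquad \gamma_0,\dots,\gamma_r\in\Q^\nu,\quad \gamma_1,\dots,\gamma_r\succ0,
$$
where $\varphi$ is a convergent real power series. Expanding, we get a series $a=\sum a_\gamma t^\gamma$ which eventually converges absolutely. Some linear form is positive on all of $\gamma_1,\dots,\gamma_r$, so only finitely many terms of $\varphi$ contribute to each $a_\gamma$. The \emph{exponents} of $a$ are those $\gamma$ with $a_\gamma\ne0$. They have a common denominator.

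\begin{lemma}\label{germs}
\begin{enumerate}
\item $\K$ is a field, and the coefficients $a_\gamma$ are determined by the germ. Every $a\ne0$ has a smallest exponent $\gamma=\ord a$, and $a/(a_\gamma t^\gamma)\to1$. In particular, $a$ is eventually positive or eventually negative.
\item Positive elements have positive roots of all orders in $\K$. If $a\in\K^k$ is bounded, and $F$ is analytic near its limit, then $F(a)\in\K$.
\item The germ of a definable function belongs to $\K$. A definable property of $t$ that holds almost everywhere on some $U_l$ holds eventually.
\end{enumerate}
\end{lemma}
\begin{proof}
Products of elements of $\K$ are in $\K$. So are sums, as one sees by factoring out the monomial $t^{\gamma_0}$ with the smaller exponent. Given $a$ as above, put
$$
u_1=t_1^{1/q},\qquad u_{i+1}=(t_{i+1}/t_i^L)^{1/q}.
$$
The exponent of $u_j$ in $t^\gamma$ is $q\sum_{i\ge j}\gamma^{(i)}L^{i-j}$, where $\gamma^{(i)}$ are the coordinates of $\gamma$. For a large integer $L$ and a suitable $q$, this is a non-negative integer for each $j$ and each of $\gamma_1,\dots,\gamma_r$. Thus $a$ is a monomial times a convergent power series in $u$, and different monomials in $u$ are different monomials in $t$.

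If this power series is not zero, then by Dickson's lemma it is a finite sum $\sum u^\alpha\varphi_\alpha(u)$, with distinct multi-indices $\alpha$ and $\varphi_\alpha(0)\ne0$. Factoring out the term with the smallest exponent, we find
$$
a=a_\gamma t^\gamma\bigl(1+\psi(t^{\delta_1},\dots,t^{\delta_s})\bigr),\qquad a_\gamma\ne0,\quad\psi(0)=0,\quad\delta_j\succ0.
$$
Statements (1) and (2) follow by substitution into the geometric, binomial and Taylor series.

For (3) we use the description of definable objects in \cite{denef} and \cite[Section 2]{dmm}. Call a \emph{term} any expression built from coordinates and real constants by ring operations, reciprocals, roots, and functions analytic near $[-1,1]^k$ and put equal to zero outside that cube. Every definable set is a finite Boolean combination of sign conditions on terms, and every definable function agrees with a term on each of finitely many definable pieces of its domain. By (1), (2) and induction, the germ of a term lies in $\K$; note that an element of $\K^k$ is eventually inside the cube or eventually outside it. So a definable set either contains some $U_l$ or misses some $U_l$. Both claims follow.
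\end{proof}

\subsection{Conjugate computations}
Let $\Gamma$ be a subgroup of $\Q^\nu$ containing $\Z^\nu$. A \emph{character} is a homomorphism $\chi:\Gamma\to\{1,-1\}$. For $a\in\K$ with all its exponents in $\Gamma$, put
$$
a^\chi=\sum\chi(\gamma)a_\gamma t^\gamma.
$$
This is again in $\K$, because in the variables $u$ we have only changed the signs of some coefficients. We apply the operation to vectors componentwise. Note that $t^\chi=(\pm t_1,\dots,\pm t_\nu)$.

The germs with exponents in $\Gamma$ form a field, and $a\mapsto a^\chi$ is an automorphism of it which fixes the constants. If $a$ is bounded, then $a^\chi$ has the same limit, and $F(a)^\chi=F(a^\chi)$ for every $F$ analytic near that limit. Indeed, the coefficient of $t^\gamma$ in a product, or in a power series of germs tending to zero, is a finite linear combination of products of coefficients whose exponents add up to $\gamma$. Finally,
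\begin{equation}\label{sign}
a^\chi/a\to\chi(\ord a)\qquad\hbox{for }a\ne0.
\end{equation}

Now take a formula with input $(z,t)$ and at most $S$ switches on each path. Let $z\in\K^D$, with $z$ bounded if the formula is analytic. By Lemma \ref{germs}, on the input $(z(t),t)$ the formula eventually follows one fixed path, and every number it computes is in $\K$. In the analytic case all these numbers are bounded.

Let $\Gamma(z)$ be the group generated by the exponents of the inputs and of all the computed numbers. At each switch of the path we \emph{mark} one number. For a test it is the tested number. For a square root it is the root if the radicand is positive, and the radicand otherwise. Put
$$
\H(z)=\{\hbox{characters $\chi$ of $\Gamma(z)$}:\ \chi(\ord a)=1\hbox{ for every marked }a\ne0\}.
$$

\begin{lemma}\label{conjugate}
\begin{enumerate}
\item The order of the group $\H(z)$ is a power of two, and is at least $2^{\nu-S}$.
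\item If $\chi\in\H(z)$, then on the input $(z^\chi,t^\chi)$ the formula eventually follows the same path, and computes $a^\chi$ wherever it computed $a$. In particular, the same computed numbers vanish.
\item The pairs $(z^\chi,t^\chi)$, $\chi\in\H(z)$, are distinct.
\item If $\chi\in\H(z)$ and $t^\chi=t$, then $\Gamma(z^\chi)=\Gamma(z)$ and $\H(z^\chi)=\H(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\Z^\nu\subset\Gamma(z)\subset q^{-1}\Z^\nu$ for some $q$. So $\Gamma(z)$ is free of rank $\nu$, and its characters form a vector space of dimension $\nu$ over $\Z/2\Z$. Each marked number imposes at most one linear condition. This proves (1).

We prove (2) by induction along the path. Arithmetic and analytic operations commute with conjugation. By \eqref{sign}, marked numbers keep their signs, so tests have the same outcome, and a non-positive radicand stays non-positive. If $s=\sqrt a>0$, then $s^\chi>0$ and $(s^\chi)^2=a^\chi$, so that $\sqrt{a^\chi}=s^\chi$.

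If two characters give the same input, then by (2) they give the same conjugate of every computed number. They therefore agree on a set of generators of $\Gamma(z)$, which is (3). Statement (4) follows from (2), since conjugation does not change exponents.
\end{proof}

\section{The case of exponentially stable equilibria}
In this section we prove Theorem \ref{local}. We first choose coordinates on the space of data in which optimality of a given point means that $\nu$ coordinates are positive.

\begin{lemma}\label{corner}
In each of the three classes there is a birational change of coordinates $\theta=\theta(t,\omega)$, with $t\in\R^\nu$, which is affine in $t$ and has the following property. The coordinates $\omega$ include a point $\ox\in\R^N$ and, for almost every $\omega$ and every $t$ with no zero component, $\ox$ is a local minimum of the program $\theta(t,\omega)$ if and only if all the $t_i$ are positive. Its multipliers are then affine in $t$.
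\end{lemma}
\begin{proof}
Put $d=N-n$. For strictly convex programs, take $\omega=(Q,A,B,\ox,\lambda)$ and
$$
a=A\ox,\qquad c=-Q\ox-A^T\lambda,\qquad b_i=B_i\ox+t_i\quad(1\le i\le m).
$$
The inverse map is obtained by solving the linear optimality system of the program without inequalities. The point $\ox$ solves that program, so it is optimal exactly when it is feasible.

For general quadratic programs, use the same formulas and also change the coordinates of $Q$. Let $E$ be a generically invertible $N\times N$ matrix, rational in $A$, whose first $d$ columns span $\ker A$. Write the leading $d\times d$ block of $E^TQE$ as
$$
L\diag(t_{m+1},\dots,t_{m+d})L^T,
$$
with $L$ unit lower triangular. In $\omega$, replace $Q$ by $L$ and the remaining entries of the symmetric matrix $E^TQE$. A strictly feasible $\ox$ is a local minimum exactly when this non-singular block is positive definite.

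For linear programs, take $\omega=(A,B,\ox,\lambda)$ and
$$
a=A\ox,\qquad c=-A^T\lambda-\sum_{i\le d}t_iB_i^T,\qquad
b_i=\begin{cases}B_i\ox,&i\le d,\\ B_i\ox+t_i,&i>d.\end{cases}
$$
For generic $A$ and $B$ this is a linear isomorphism $(\ox,\lambda,t)\mapsto(a,b,c)$. The $t_i$ are the multipliers and the slacks of the basic point $\ox$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
1. \emph{The lower bound.} By Fubini's theorem we can fix $\omega$ so that the solver has the required behavior at $\theta(t,\omega)$ for almost every $t\in\R^\nu$. From now on we regard it as a formula with input $(z,t)$.

Extend each path so that it also computes the Jacobian $J$ of $\Psi$ with respect to $z$, by the chain rule. This needs no new switch, because the derivative of a square root uses the root already computed. Then compute the $D$ Hurwitz determinants of the characteristic polynomial of $J$, and test their signs. By the Routh-Hurwitz criterion, they are all positive exactly when all the eigenvalues have negative real part. For iterations, use instead the polynomial
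$$
s\mapsto\det(I+J)\,\det\bigl((1+s)I-(1-s)J\bigr).
$$
The spectral radius of $J$ is less than one exactly when $\det(I+J)\neq0$ and the $D$ Hurwitz determinants of this polynomial are positive. In this case compute $\Psi-z$ as well. In both cases compute $\pi-\ox$.

The extended formula has at most $T+D$ switches. Whether $z$ is a sink with output $\ox$ depends only on the path followed and on which computed numbers vanish.

For almost every $t\in(0,1)^\nu$ there is a sink with output $\ox$, and in the analytic case it lies in a fixed ball. Definable choice and Lemma \ref{germs} provide a germ $z\in\K^D$ of such sinks. Let $\chi\in\H(z)$. By Lemma \ref{conjugate}(2), $z^\chi$ is eventually a sink with output $\ox$ for the program $\theta(t^\chi,\omega)$. This happens on an open set of values of $t$, so by exactness $\ox$ is a local minimum of some of these programs. Lemma \ref{corner} forces $t^\chi=t$.

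By Lemma \ref{conjugate}(3), the germs $z^\chi$ are then distinct, and hence their values are eventually distinct. All of them are sinks for the same program, with the same output. Therefore
$$
\kappa\ge|\H(z)|\ge2^{\nu-T-D}.
$$

2. \emph{The converse.} Let $I$ range over the subsets of $\{1,\dots,m\}$ with at most $N-n$ elements (exactly $N-n$ for linear programs). Let $\ox_I$ be the critical point of the objective on $\{Ax=a,\ B_ix=b_i\hbox{ for }i\in I\}$. It is a rational function of $\theta$. For almost every program these points are distinct and include all the local minima. Moreover, $\ox_I$ is a local minimum exactly when $\nu$ non-zero rational functions $p_{I,1},\dots,p_{I,\nu}$ of $\theta$ are positive. These are the multipliers for $i\in I$, the slacks for $i\notin I$ and, in the class of all quadratic programs, the leading minors of the reduced Hessian. We complete the list with the constant $1$ when it is too short.

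We absorb the first $k$ conditions by a device of Motzkin \cite{motzkin}. Put
$$
W_I(\zeta)=\prod_{\epsilon\in\{1,-1\}^k}\Bigl(\zeta-\alpha_I-\sum_{j\le k}\epsilon_j\beta_j\sqrt{p_{I,j}}\Bigr),\qquad W=\prod_IW_I.
$$
The square roots here are complex, and they cancel in the product, so the coefficients are rational in $\theta$. By Fubini's theorem we can fix real constants $\alpha_I$, $\beta_j$ such that the following holds for almost every $\theta$: the roots of $W$ are simple, and $W_I$ has $2^k$ real roots if $p_{I,1},\dots,p_{I,k}$ are positive, and none otherwise. By the Chinese remainder theorem there are polynomials $\pi(\zeta)$ and $q_j(\zeta)$, with coefficients rational in $\theta$, that take the values $\ox_I$ and $p_{I,j}$ at the roots of $W_I$.

The solver has output $\pi(\zeta)$. It tests $q_j(\zeta)>0$ for the last $T$ indices $j$, and returns the zero field if a test fails. Otherwise it returns
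$$
\zeta'=-\Bigl(q_{k+1}\frac{dW}{d\zeta}\Bigr)^3W,\qquad y_j'=-q_j(\zeta)\,y_j\quad(k+2\le j\le k+D).
$$
The Jacobian is triangular. Its first diagonal entry vanishes at the zeros of $q_{k+1}\,dW/d\zeta$, and equals $-p_{I,k+1}^3(dW/d\zeta)^4$ at a root of $W_I$. So the sinks are the points $(\zeta,0)$ where $\zeta$ is a root of some $W_I$ with all the $p_{I,j}$ positive. There are $2^k$ of them for each local minimum.
\end{proof}

The fields in Step 2 only serve to show that \eqref{balance} cannot be improved. A more natural extremal field is given in Section 6.

For the two quadratic classes, Step 1 only needs sinks to exist for those minima at which no inequality is active. In this form the bound also covers the field of \cite{pedregal}, whose other minima lie on switching surfaces. With $n=0$ that field has $D=N$, $T=m$ and $\kappa=1$, so it attains the bound for the class of all quadratic programs.

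\section{A discontinuous vector field with few switches}
\subsection{Filippov solutions and degree}
Let $\Psi:\R^D\to\R^D$ be locally bounded, and continuous off a closed null set $\Sigma$. Its Filippov extension $\F(z)$ is the convex hull of the limits of $\Psi(z_j)$ with $z_j\to z$, $z_j\notin\Sigma$. It does not depend on the choice of $\Sigma$, and it is upper semicontinuous with non-empty, compact, convex values. Solutions are absolutely continuous curves with $z'\in\F(z)$ almost everywhere, and they exist locally from every point \cite{filippov}.

A non-empty compact set $\mathcal A$ is \emph{globally asymptotically stable} if solutions starting close to $\mathcal A$ stay close to it, and every maximal solution is defined for all positive times and approaches $\mathcal A$. Such a set contains every equilibrium, that is, every $z$ with $0\in\F(z)$.

\begin{lemma}\label{degree}
Suppose that $\mathcal A\subset\{|z|\le R\}$ is globally asymptotically stable, and let $\bbB$ be a closed ball centered at the origin with radius greater than $R$. There is a smooth function $V$ such that $\nabla V(z)\cdot v<0$ for all $z\in\partial\bbB$ and $v\in\F(z)$, and $\nabla V$ has Brouwer degree $1$ on $\bbB$.
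\end{lemma}
\begin{proof}
The converse Lyapunov theorem of \cite{teel} gives a smooth coercive $V\ge0$, vanishing exactly on $\mathcal A$, with $\nabla V(z)\cdot v\le-V(z)$ for $v\in\F(z)$. In particular, $V$ has no critical points off $\mathcal A$. The gradient of a coercive function has degree $1$ on any ball whose interior contains all its critical points \cite{amann}.
\end{proof}

\subsection{The construction}
We now prove Theorem \ref{global}(3). The idea is to look at only one block of constraints in each evaluation, and to let a sliding mode average over the blocks.

Split the constraints of \eqref{projection} into $K$ non-empty blocks of size at most $\lceil m/K\rceil$. Let $G_k(x)$ be the maximum of $B_ix-b_i$ over the $k$-th block, and let $i(k)$ be an index attaining it. For $y\in\R^K$, put $u_k=\max\{0,y_k+G_k(x)\}$, and define fields on $\R^N\times\R^K$ by
$$
F_0=(-x,0),\qquad F_k=\bigl(-u_kB_{i(k)}^T,\ (u_k-y_k)e_k\bigr),
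$$
where $e_k$ is the $k$-th coordinate vector. Each $F_k$ needs at most $\lceil m/K\rceil$ tests. The Filippov solutions for $F_0+\sum_kF_k$ satisfy
\begin{equation}\label{augmented}
x'\in-x-\sum_ku_k\,\partial G_k(x),\qquad y'=u-y,
\end{equation}
where $\partial$ is the convex subdifferential. This is the familiar primal-dual dynamics of the augmented Lagrangian (see \cite{quli}), applied to the constraints $G_k\le0$. We include a proof of convergence because the $G_k$ are not smooth.

Let $\Lambda$ be the set of multipliers for these constraints at $\ox=\ox(b)$. A fixed multiple of $\hat x$ satisfies $G_k\le-1$ for all $k$ and all $b\in[-1,1]^m$. Hence $\Lambda$ is non-empty, compact, and bounded uniformly in $b$.

\begin{lemma}\label{saddle}
The set $\{\ox\}\times\Lambda$ is globally asymptotically stable for \eqref{augmented}.
\end{lemma}
\begin{proof}
Fix $\oy\in\Lambda$, and put $E=\frac12|x-\ox|^2+\frac12|y-\oy|^2$ and $G=(G_k)$. Since $-\ox\in\sum\oy_k\partial G_k(\ox)$, $\oy\cdot G(\ox)=0$ and $G(\ox)\le0$, convexity gives
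$$
-\ox\cdot(x-\ox)\le\oy\cdot G(x),\qquad -p\cdot(x-\ox)\le-G_k(x)\quad\hbox{for }p\in\partial G_k(x).
$$
Therefore, along a solution,
\begin{align*}
E'&\le-|x-\ox|^2+(\oy-u)\cdot G+(y-\oy)\cdot(u-y)\\
&=-|x-\ox|^2-|u-y|^2+(u-\oy)\cdot(u-y-G).
\end{align*}
The vector $u-y-G$ is non-negative and orthogonal to $u$, so the last term is not positive. This proves stability. It also shows that solutions are bounded, hence Lipschitz, and that $x\to\ox$ and $u-y\to0$.

Suppose $y(s_j)\to y^*$ along times $s_j\to\infty$. Then $y_k^*=\max\{0,y_k^*+G_k(\ox)\}$, so $y^*\ge0$ and $y^*\cdot G(\ox)=0$. Moreover, $(x,u)\to(\ox,y^*)$ uniformly on $[s_j,s_j+1]$. Integrating the first relation in \eqref{augmented} over these intervals gives $0\in\ox+\sum y_k^*\partial G_k(\ox)$ in the limit. Hence $y^*\in\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}(3)]
For $K=m$, the field $F_0+\sum F_k$ is Lipschitz and needs $m$ tests. This proves the first claim.

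For the second, take a full binary tree with $K$ leaves and height $\lceil\log_2K\rceil$, and let $\ell_k$ be the depth of the $k$-th leaf. Attach a new variable $w_a$ to each of the $K-1$ inner nodes $a$. To evaluate the field, start at the root. At a node $a$, if $w_a>0$, put $w_a'=-1$ and go to the first child; otherwise put $w_a'=1$ and go to the second. Put $w_a'=0$ at the nodes that are not visited. On reaching the $k$-th leaf, put
$$
(x,y)'=F_0+2^{\ell_k}F_k.
$$
The dimension and the number of tests are as stated. The field has linear growth, so its solutions exist for all positive times.

At almost every time, the velocity of a Filippov solution is a convex combination of limit values of the field. Let $\alpha_a^+$ and $\alpha_a^-$ be the total weights of the leaves below the first and the second child of $a$. Then
$$
w_a'=\alpha_a^--\alpha_a^+,\qquad \alpha_a^-=0\ \hbox{ if }w_a>0,\qquad\alpha_a^+=0\ \hbox{ if }w_a<0.
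$$
Thus $|w_a|$ never increases. Suppose that, from some time on, a node $a$ of depth $\ell$ has total weight $\alpha_a^++\alpha_a^-=2^{-\ell}$. Then $w_a$ reaches zero within a further time $2^\ell|w_a(0)|$, and stays there. Afterwards $w_a'=0$, so each child has weight $2^{-\ell-1}$.

The root always has weight one. By induction, after a time at most $K\sum_a|w_a(0)|$ we have $w=0$, and the $k$-th leaf has weight $2^{-\ell_k}$. From then on $(x,y)$ solves \eqref{augmented}. The initial stage is short when $w(0)$ is small, so Lemma \ref{saddle} shows that $\{\ox\}\times\Lambda\times\{0\}$ is globally asymptotically stable.
\end{proof}

\section{The full global situation}
We come to the lower bounds in Theorem \ref{global}. Equilibria may now be degenerate, may fill a continuum, and may lie on surfaces of discontinuity. We will replace them by an odd number of non-degenerate zeros of a nearby continuous field. If there were too few switches, conjugation would arrange these zeros in classes of even size.

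\begin{proof}[Proof of Theorem \ref{global}(1) and (2)]
In case (1), put $r=0$ and $P=1$. In case (2), put $r=D$, and choose a function $P(z,b)$, not identically zero and computable without switches, such that $\Psi$ is continuous where $P\ne0$. If the formula is algebraic, $\Psi$ is semialgebraic, and we can take a polynomial. If it is analytic, each test in the tree is applied to a function analytic on $\R^D\times\R^m$, and we take the product of those that are not identically zero. For almost every $b$, the function $P(\cdot,b)$ is not identically zero; call such $b$ \emph{good}.

In both cases we must show that $(r+1)T\ge m$. Suppose, on the contrary, that
\begin{equation}\label{few}
(r+1)T<m.
\end{equation}
We use Section 2 with $\nu=m$, and put $\bbB=\{|z|\le R+2\}$. There are four steps.

1. \emph{Approximate equilibria.} For $0<\eta\le1$, let $\F_\eta(z,b)$ be the set of vectors at distance at most $\eta$ from the convex hull of
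$$
\{\Psi(\tilde z,b):\ |\tilde z-z|\le\eta,\ P(\tilde z,b)\ne0\}.
$$
It is convex, and it increases with $\eta$. For good $b\in[-1,1]^m$, local boundedness and Carath\'eodory's theorem give the following fact.
\begin{quotation}
$(*)$ If $\eta_j\to0$, $z_j\to z$ and $v_j\in\F_{\eta_j}(z_j,b)$, then $(v_j)$ is bounded, and its accumulation points lie in the Filippov extension $\F(z,b)$.
\end{quotation}
Every equilibrium satisfies $|z|\le R$ and $x=\ox(b)$. By $(*)$ and compactness, for almost every $t\in(0,1)^m$ and all sufficiently small $\eta$, the implication
\begin{equation}\label{close}
z\in\bbB,\quad0\in\F_\eta(z,b)\quad\Longrightarrow\quad|z|\le R+1,\quad|x-\ox(b)|\le t_m^2
\end{equation}
holds for each of the $2^m$ vectors $b=(\pm t_1,\dots,\pm t_m)$.

Let $\eta_0(t)$ be the supremum of such $\eta$, or zero if there are none. This function is definable and almost everywhere positive. By Lemma \ref{germs} its germ is a positive element of $\K$, so eventually $\eta_0>t_m^{2k}$ for some positive integer $k$. From now on we take
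$$
\eta=t_m^{2k}.
$$
Then \eqref{close} holds on some $U_l$, and $\eta$ is not affected by changes of sign in $t$.

2. \emph{A continuous field.} Fix a good $t\in U_l$. For vectors $\xi_0,\dots,\xi_r,v$ in the unit ball of $\R^D$, put $P_j=P(z+\eta\xi_j,t)$ and
$$
\Phi(z,t)=\frac{\sum_{j=0}^rP_j^2\,\Psi(z+\eta\xi_j,t)}{\sum_{j=0}^rP_j^2}-\eta v.
$$
For almost every choice of the $\xi_j$, the denominator never vanishes. This is trivial in case (1). In case (2), let $\Sigma$ be the zero set of $P(\cdot,t)$, a countable union of manifolds of dimension at most $D-1$. The tuples $(\eta\xi_j)$ for which the $P_j$ have a common zero lie in the image of $\R^D\times\Sigma^{D+1}$ under $(z,(\sigma_j))\mapsto(\sigma_j-z)$. This image is null, because
$$
D+(D+1)(D-1)<D(D+1).
$$
Since $\Psi(\cdot,t)$ is locally bounded, $P^2\Psi$ is continuous in $z$. Hence $\Phi(\cdot,t)$ is continuous, and $\Phi(z,t)\in\F_\eta(z,t)$.

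The degree of $\Phi(\cdot,t)$ on $\bbB$ is $(-1)^D$. To see this, repeat the construction with a much smaller $\tilde\eta$, obtaining a continuous $\tilde\Phi$ with values in $\F_{\tilde\eta}\subset\F_\eta$. By convexity and \eqref{close}, the linear homotopy from $\Phi$ to $\tilde\Phi$ has no zeros on $\partial\bbB$. By $(*)$, if $\tilde\eta$ is small enough, then $\nabla V\cdot\tilde\Phi<0$ on $\partial\bbB$, where $V$ comes from Lemma \ref{degree}. So $\tilde\Phi$ has the degree of $-\nabla V$.

3. \emph{An odd number of germs.} The map $\Phi+\eta v$ does not depend on $v$. It is definable on $\bbB$, so it is $C^1$ off a closed definable set of dimension less than $D$, whose image is null. By Sard's theorem, for almost every $v$ the field $\Phi(\cdot,t)$ is $C^1$, with invertible Jacobian, near each of its zeros in $\bbB$. By Step 2, these zeros are then finite and odd in number.

The conditions just imposed on $(t,\xi_0,\dots,\xi_r,v)$ are only needed for $z\in\bbB$, and in that form they are definable. By Fubini's theorem we can fix $\xi_0,\dots,\xi_r,v$ so that they hold for almost every $t\in U_l$, and therefore eventually. By uniform finiteness and Lemma \ref{germs}(3), the number of zeros is eventually constant. Listed in lexicographic order, the zeros are definable functions of $t$. We obtain a set $\mathcal Z\subset\K^D$ of bounded germs, of odd cardinality. Every germ in $\K^D$ that is eventually a zero of $\Phi$ in $\bbB$ belongs to $\mathcal Z$, because distinct germs eventually take distinct values.

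4. \emph{Conjugation.} The zeros of $\Phi$ are described by
\begin{equation}\label{zeros}
\sum_jP_j^2\bigl(\Psi(z+\eta\xi_j,t)-\eta v\bigr)=0,\qquad\sum_jP_j^2\ne0.
\end{equation}
Both sums are computed from $(z,t)$ by a formula with at most $(r+1)T$ switches. We apply Lemma \ref{conjugate} to this formula. Take $z=(x,y)\in\mathcal Z$ and $\chi\in\H(z)$.

Since $t>0$, we have $\ox(t)=0$. So \eqref{close} gives $|z|\le R+1$ and $|x|\le t_m^2$. By \eqref{sign}, eventually $z^\chi\in\bbB$ and $|x^\chi|\le2t_m^2$. The pair $(z^\chi,t^\chi)$ also satisfies \eqref{zeros}, with the same $\eta$, and therefore $0\in\F_\eta(z^\chi,t^\chi)$. Using \eqref{close} with $b=t^\chi$, we find that eventually
$$
|\ox(t^\chi)|\le3t_m^2.
$$
If $\chi$ changed the sign of some $t_i$, feasibility would give $B_i\,\ox(t^\chi)\le-t_i\le-t_m$, which contradicts this estimate. Hence $t^\chi=t$, and so $z^\chi\in\mathcal Z$.

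By Lemma \ref{conjugate}(4), the sets $\{z^\chi:\chi\in\H(z)\}$ form a partition of $\mathcal Z$. By parts (1) and (3) of the same lemma, and \eqref{few}, the size of each is a power of two greater than one. Thus $\mathcal Z$ has even cardinality, contrary to Step 3.
\end{proof}

\section{Linear programming}
We finish with the problem
\begin{equation}\label{linear}
\hbox{Minimize in }x\in\R^N:\quad c^Tx\quad\hbox{subject to}\quad Bx\le b,
\end{equation}
with data $\theta=(B,b,c)$ and $m\ge N$. By Theorem \ref{local}, an exact rational solver with a single sink needs at least $m$ variables. Allowing many sinks does not help much when the degree is bounded. A field with no switches that is polynomial of degree $\delta$ in $z$ has at most $\delta^D$ sinks by B\'ezout's theorem, so exactness requires $D\ge m/\log_2(2\delta)$.

Exactness also says that there are no sinks when the program has no solution. That requirement can be dropped at the cost of one constraint, and we obtain a statement of McMullen's type.

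\begin{corollary}
Let $m\ge N+2$. There is no rational vector field, and no rational iteration, $\Psi(x,\theta)$ on $\R^N$ such that, for almost every solvable program \eqref{linear}, the solution is a sink that attracts almost every initial point.
\end{corollary}
\begin{proof}
For almost every solvable program the solution would be the only sink, because a sink attracts an open set. We repeat Step 1 of the proof of Theorem \ref{local}, with two changes. First, choose $B$ in the non-empty open set where $B\hat x<0$ for some $\hat x$, and $B_1$ is interior to the cone generated by the other rows. Second, add the test $t_1>0$ to the formula.

Every program $\theta(t^\chi,\omega)$ with $\chi\in\H(z)$ is then feasible. Eventually it is also bounded, because $-c^T=t_1(B_1+o(1))$ lies in the cone generated by the rows. So the argument only involves solvable programs. It gives $1\ge2^{m-N-1}$, which is false.
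\end{proof}

Interior methods in the variable $x$ do not conflict with this corollary, since they are started at feasible points. The bound of $m$ variables is attained by an explicit field acting on the multipliers, a variant of the barrier-projection method of \cite{evtushenko}. For $y\in\R^m$, put
$$
Y=\diag(y),\qquad M=B^TYB,\qquad\rho=c+B^Ty,\qquad x=M^{-1}B^TYb.
$$

\begin{proposition}
The system $y'=Y(Bx-b-B\rho)$, with output $x$, is an exact solver for \eqref{linear} with $D=m$, $T=0$ and $\kappa=1$.
\end{proposition}
\begin{proof}
The only divisor is $\det M$. Where it does not vanish, $\rho'=B^Ty'=-M\rho$. So the equilibria in that region are given by $\rho=0$ and $y_i(B_ix-b_i)=0$ for all $i$. The support $I$ of $y$ has at least $N$ elements, since $M$ is invertible. For almost every program no point satisfies more than $N$ of the equations $B_ix=b_i$. Thus $|I|=N$, $x$ is the corresponding basic point, and $y$ is its vector of multipliers. Conversely, for almost every program each basic point arises from exactly one such equilibrium.

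For $i\notin I$, the $i$-th row of the Jacobian has the single non-zero entry $B_ix-b_i$, on the diagonal. On the invariant subspace $\{y_i=0,\ i\notin I\}$, the vector $\rho$ is an affine coordinate. So the remaining eigenvalues are those of $-M=-B_I^TY_IB_I$, and they are all negative exactly when $y_i>0$ for all $i\in I$. The equilibrium is therefore a sink if and only if its slacks and its multipliers are all positive. For almost every program this is equivalent to optimality of $x$, and an optimal point, when there is one, is unique and basic.
\end{proof}

\end{document}
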